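# The Price of an Unknown Safety Gap in Safe Linear Bandits with Arbitrary Decision Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear bandits in which every action must respect an unobserved linear constraint governed by the reward parameter. On a fixed convex decision set, Liu et al. obtain regret $\widetilde O(d\sqrt T+d^2/\Delta^3)$ without knowing the safety gap $\Delta$. We drop convexity and let the decision sets change adversarially. We then determine the entire trade-off between worst-case regret at large and at small gaps, up to one logarithmic factor. The trade-off depends on the distance $h$ from a decision set to its convex hull. With leading term $d\sqrt T$, the optimal additive term is $d^2/\Delta^2+d^2h/\Delta^4$, and on star-shaped sets $h$ is replaced by $\min\{h,\Delta\}$. The optimal exponent of $1/\Delta$ is therefore two for convex sets, three for star-shaped sets and four in general. One algorithm attains all these rates without being told $\Delta$ or $h$. The matching lower bound shows that knowing the gap can make the difference between $\sqrt T$ and linear regret.

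## 1 Introduction

In a stochastic linear bandit, an action $x_t\in\mathbb R^d$ earns a noisy reward with mean $\theta^\top x_t$ for an unknown $\theta$. The safe version of Amani et al. [3] also demands $\theta^\top Bx_t\le c$ in every round, where $B$ and $c$ are known. The constraint value is never observed, so the learner may have to sacrifice reward to find out which actions are allowed.

The size of this sacrifice depends on the *safety gap* $\Delta$, the slack of the best safe action. Given $\Delta$, Safe-LUCB [3] has regret $\widetilde O(d\sqrt T+d^2/\Delta^2)$. Liu et al. [13] recently obtained $\widetilde O(d\sqrt T+d^2/\Delta^3)$ without this knowledge, and left the best dependence on $\Delta$ and $d$ open. Both theorems concern one fixed convex body. They exclude finite menus, discretized domains and actions that depend on a context.

We ask what can be guaranteed on such decision sets, and when ignorance of the gap has a cost. Let $h$ be the distance from a decision set to its convex hull. Our results are as follows.

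- **An algorithm for arbitrary, changing sets (Theorem 5.3).** Twin-SLUCB is safe on compact sets chosen by an adaptive adversary, provided safe exploration is possible. Its regret adapts to the whole sequence of gaps and to the nonconvexity of each set.
- **A matching lower bound (Theorem 4.1).** The bound is tight jointly in $d$, $T$, $h$ and the gaps. A suitable setting of the algorithm's exploration budget matches any guarantee achievable over the class, up to a factor $O(\log(T/\delta))$ (Corollary 5.5).
- **A polynomial price of adaptation (Corollary 4.2).** An unknown gap is free, up to logarithms, exactly when $h=\widetilde O(d/\sqrt T)$. The term $d^2/\Delta^3$ of [13] is optimal in both $d$ and $\Delta$ for star-shaped sets.

**Table 1.** Regret on a fixed decision set, up to logarithms. The last three rows are optimal among guarantees with leading term $d\sqrt T$.

| Result | Decision set | Uses $\Delta$? | Regret |
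|---|---|---|---|
| Safe-LUCB [3] | convex | Yes | $d\sqrt T+d^2/\Delta^2$ |
| Epoch-SLUCB [13] | convex | No | $d\sqrt T+d^2/\Delta^3$ |
| Corollary 5.4 | arbitrary | No | $d\sqrt T+d^2/\Delta^2+d^2h/\Delta^4$ |
| Corollary 5.4 | star-shaped | No | $d\sqrt T+d^2/\Delta^2+d^2\min\{h,\Delta\}/\Delta^4$ |
| Corollary 5.4 | convex ($h=0$) | No | $d\sqrt T+\min\{d^2/\Delta^2,(dT)^{2/3}\}$ |

Both bounds come from viewing the optimal reward as a function of the threshold. On a convex set this function is concave. A learner can then compare two thresholds that are already safe, and so bound what it would gain by approaching the true one. Without convexity the function can jump by order $h$ just beyond the certified region. The learner must either pay to look for a jump that may be absent, or risk missing it.

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 state the lower and upper bounds, Section 6 outlines the lower-bound argument, and Section 7 concludes. The appendices contain the full proofs of both theorems.

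## 2 Related work

The closest paper is Liu et al. [13]. Besides their upper bound, they prove an $\Omega(T^{2/3})$ lower bound at zero gap. Their upper-bound proof uses convexity only to shrink the optimal action toward the origin. The $\Delta^{-3}$ upper bound for a fixed star-shaped set is thus implicit in their work. From their lower bound we take the idea of making informative actions costly while an attractive action is unsafe under a nearby parameter. The model and the use of forced exploration are due to Amani et al. [3], who also give a heuristic for unknown gaps.

When constraint values are observed, $\widetilde O(\sqrt T)$ regret needs no gap [14], even on star-shaped sets [9]. Hutchinson et al. [8] study how geometry controls the loss from tightening a constraint in a model with such feedback. Polynomial costs of adaptation and Pareto frontiers are known for other bandit problems [7, 11].

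Our lower bound adapts soft covering [16], in the spirit of its versions that hold for many adversarial strategies at once [6]. The resulting Lemma 6.1 is related to feasibility testing [5] and optimal-value estimation [17] in linear bandits. We prove it as a tool and claim no priority for it. The algorithm borrows two familiar devices: sampling the more uncertain of two candidates [4], and rent-or-buy balancing [10].

## 3 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the Euclidean unit ball, $\|x\|_M=\sqrt{x^\top Mx}$, and $a\wedge b=\min\{a,b\}$. A set is *star-shaped* if it contains the segment from the origin to each of its points.

In round $t\in[T]$, the environment reveals a compact set $\mathcal D_t\subset\mathbb R^d$, which may depend on the history $\mathcal F_{t-1}$. The learner picks $x_t\in\mathcal D_t$ and observes $y_t=\theta^\top x_t+\eta_t$. The *slack* of $x$ is $c-\theta^\top Bx$, where $B$ and $c>0$ are known. An action is *safe* if its slack is nonnegative. For $s\in[0,c]$, define

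$$V_t(s)=\max\{\theta^\top x:\ x\in\mathcal D_t,\ \theta^\top Bx\le c-s\},\qquad R_T=\sum_{t=1}^T\big(V_t(0)-\theta^\top x_t\big).$$

The *safety gap* $\Delta_t$ is the largest slack of an optimal safe action in $\mathcal D_t$. The *nonconvexity* of $\mathcal D_t$ is

$$h_t=\min\{h\ge0:\ \operatorname{conv}\mathcal D_t\subseteq\mathcal D_t+h\mathbb B\}.$$

We drop the subscript when the set is fixed. For a sequence $\gamma=(\gamma_t)$, let $J_\gamma(s)=|\{t:\gamma_t<s\}|$. For the actual gaps, write $J(s)=|\{t:\Delta_t<s\}|$.

**Assumption 3.1 (Noise).** Given everything that precedes the observation of $y_t$, the noise $\eta_t$ is centered and $R$-sub-Gaussian.

**Assumption 3.2 (Boundedness).** We have $\|\theta\|\le S$. Every $x\in\mathcal D_t$ satisfies $\|x\|\le L$ and $|\theta^\top x|\le1$.

**Assumption 3.3 (Safe exploration).** Each $\mathcal D_t$ contains the origin and comes with a distribution $\rho_t$ on $\{x\in\mathcal D_t:\|Bx\|\le c/S\}$. For a known $\lambda_->0$,

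$$\mathbb E\Big[\int xx^\top\rho_t(dx)\,\Big|\,\mathcal F_{t-1}\Big]\succeq\lambda_-I.$$

A convex body with the origin in its interior, as in [3, 13], satisfies Assumption 3.3 and has $h=0$. Asymptotic rates treat $R,S,L,\|B\|,c$ as constants and take $\lambda_-=\Theta(1/d)$, as in [13]. This value of $\lambda_-$ is available whenever the sets contain a centered ball of constant radius.

## 4 Lower Bounds

Fix $T$ and $\delta$. Let $F:[0,1/10]^T\to[0,\infty)$ be nonincreasing in each coordinate. A policy *guarantees $F$* on a family of instances if, for every $\gamma$ and every instance in the family with $\Delta_t\ge\gamma_t$ for all $t$,

$$\mathbb P\big(\text{all actions are safe and }R_T\le F(\gamma)\big)\ge1-\delta.$$

For a constant sequence we write $F(\Delta)$. Thus $F(1/10)$ is the regret promised when all gaps are large.

**Theorem 4.1 (Lower bound).** *There is a universal constant $c_0\in(0,1/10]$ with the following property. For every $d\ge4$ and $h\in[0,1/2]$, there are a matrix $B$ with $\|B\|=1$ and three compact sets lying between $\frac15\mathbb B$ and $2\mathbb B$:*

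- *a set $\mathcal D^{\rm gen}$ of nonconvexity at most $h$;*
- *a star-shaped set $\mathcal D^{\rm star}$ of nonconvexity at most $h$;*
- *a convex set $\mathcal D^\circ$.*

*Let $\mathcal D\in\{\mathcal D^{\rm gen},\mathcal D^{\rm star}\}$, $c=1/4$, $T\ge d^2$ and $\delta\le1/16$, and let the noise be independent standard Gaussian. Suppose a policy guarantees $F$ for all $\|\theta\|\le1/2$ and all deterministic sequences $\mathcal D_t\in\{\mathcal D,\mathcal D^\circ\}$. Put*

$$N=F(1/10),\qquad w=\begin{cases}h,&\mathcal D=\mathcal D^{\rm gen},\\ h\wedge(d/\sqrt N),&\mathcal D=\mathcal D^{\rm star}.\end{cases}$$

*Then $N\ge c_0d\sqrt T$, and for every $\gamma\in[0,1/10]^T$,*

$$F(\gamma)\ge c_0\Big[N+\inf_{s>0}\Big\{\frac{d^2}{s^2}+sJ_\gamma(s)\Big\}+w\,J_\gamma\Big(\frac{c_0d}{\sqrt N}\Big)\Big].\tag{1}$$

*For constant $\gamma$, the conclusions need the guarantee only for the fixed set $\mathcal D_t\equiv\mathcal D$.*

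For a fixed set, (1) gives

$$F(\Delta)\ge c_0\Big[N+\min\Big\{\frac{d^2}{\Delta^2},(dT)^{2/3}\Big\}+wT\,\mathbf 1\Big\{\Delta<\frac{c_0d}{\sqrt N}\Big\}\Big].\tag{2}$$

The middle term is the cost of certifying a good action. The last term is the price of adaptation. It grows as the promise $N$ for easy instances becomes stronger.

**Corollary 4.2.** *On the fixed set $\mathcal D$, suppose that $N\le Cd\sqrt T$ for some $C\ge1$. Let $\Delta=\frac{c_0}{2\sqrt C}(d^2/T)^{1/4}$. Then*

$$F(\Delta)\ge\frac{c_0^5}{16C^2}\cdot\frac{d^2}{\Delta^4}\cdot\begin{cases}h,&\mathcal D=\mathcal D^{\rm gen},\\ h\wedge\Delta,&\mathcal D=\mathcal D^{\rm star}.\end{cases}$$

*Proof.* We have $c_0d/\sqrt N\ge2\Delta$ and $T=c_0^4d^2/(16C^2\Delta^4)$. Substitute these into the last term of (2). ∎

At this gap, a learner that is told $\Delta$ achieves $\widetilde O(Cd\sqrt T)$ on any set (see Section 5). For constant $C$ and $h=1/2$, the gap-agnostic policy instead suffers $\Omega(T)$ on $\mathcal D^{\rm gen}$ and $\Omega(d^{1/2}T^{3/4})$ on $\mathcal D^{\rm star}$.

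**Remark 4.3 (Comparison with [13]).** At $h=\Delta=0$, (2) gives $\Omega((dT)^{2/3})$ on a convex body that does not depend on $T$. The lower bound of [13] concerns expected regret and already holds for $d=2$. Ours concerns high-probability guarantees, the form taken by the upper bounds in Table 1.

## 5 Algorithm for Unknown Gaps

Fix a ridge parameter $\lambda>0$, treated as a constant in asymptotic rates. Let $M_t=\lambda I+\sum_{i\le t}x_ix_i^\top$ and $\hat\theta_t=M_t^{-1}\sum_{i\le t}x_iy_i$. Define

$$\Gamma=d\log\Big(1+\frac{TL^2}{d\lambda}\Big),\qquad\beta=R\sqrt{2\log(2/\delta)+\Gamma}+\sqrt\lambda S,$$

$$A=\frac{144\beta^2\|B\|^2L^2}{\lambda_-},\qquad t_\delta=\frac{4L^2}{\lambda_-}\log\frac{4d}{\delta},\qquad N_0=\max\Big\{t_\delta,\frac{4A}{c^2}\Big\}.$$

**Forced exploration.** Draws from $\rho_t$ are always safe. Let $n_t$ count these draws up to round $t$. The next lemma is proved in Appendix B.

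**Lemma 5.1.** *Suppose the decision to draw from $\rho_t$ is $\mathcal F_{t-1}$-measurable. With probability at least $1-\delta/2$, we have $\lambda_{\min}(M_t)\ge\lambda_-n_t/4\ge L^2$ whenever $n_t\ge t_\delta$.*

**Confidence bounds.** We use the index $U_t(x)=\hat\theta_{t-1}^\top x+\beta\|x\|_{M_{t-1}^{-1}}$.

**Lemma 5.2 ([1, Theorem 2 and Lemmas 10–11]).** *With probability at least $1-\delta/2$, we have $\|\hat\theta_t-\theta\|_{M_t}\le\beta$ for all $t\le T$. Moreover, $\sum_{t\le T}\big(1\wedge\|x_t\|^2_{M_{t-1}^{-1}}\big)\le2\Gamma$ always holds.*

**Twin-SLUCB.** The algorithm maintains two nested sets of certified actions. The difference between their optimistic values estimates the reward lost through caution. After an initial budget of $N$ exploration rounds, each unit of estimated loss triggers one more.

> **Algorithm 1: Twin-SLUCB**
>
> **Input:** budget $N\ge N_0$. **Initialize:** $n=0$, $G=0$.
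>
> For $t=1,\dots,T$, if $n<N+G$, play $x_t\sim\rho_t$ and increase $n$ by one. Otherwise run an *optimistic round*:
>
> 1. Set $\epsilon_t=\sqrt{A/n}$.
> 2. Set $\mathcal X_t^{\rm out}=\{x\in\mathcal D_t:\hat\theta_{t-1}^\top Bx\le c-\epsilon_t/6\}$.
> 3. Set $\mathcal X_t^{\rm in}=\{x\in\mathcal D_t:\hat\theta_{t-1}^\top Bx\le c-5\epsilon_t/6\}$.
> 4. Let $x_t^{\rm out}$ and $x_t^{\rm in}$ maximize $U_t$ over the respective sets.
> 5. Play whichever of the two has the larger norm $\|\cdot\|_{M_{t-1}^{-1}}$.
> 6. Increase $G$ by $g_t=1\wedge\big(U_t(x_t^{\rm out})-U_t(x_t^{\rm in})\big)$.

Both sets contain the origin, since $\epsilon_t\le c/2$. Step 5 ensures that the width of the played action controls the errors in both value estimates.

**Theorem 5.3 (Upper bound).** *Let Assumptions 3.1–3.3 hold, let $\delta\in(0,1)$ and $N\ge N_0$, and set $\bar\epsilon=\sqrt{A/N}$ and $C_B=S(1+2\|B\|/c)$. Define*

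$$w_t=\begin{cases}(C_Bh_t)\wedge(\bar\epsilon/c),&\text{if }\mathcal D_t\text{ is star-shaped},\\ C_Bh_t,&\text{otherwise}.\end{cases}$$

*With probability at least $1-\delta$, every action of Algorithm 1 is safe and*

$$R_T\le2N+6+14\beta\sqrt{2T\Gamma}+4\inf_{s>0}\Big\{\frac A{s^2}+\frac{sJ(s)}c\Big\}+6\sum_{t:\,\Delta_t<\bar\epsilon}w_t.\tag{3}$$

On a fixed set with known gap, the budget $N=\max\{N_0,A/\Delta^2\}$ removes the last term. This gives $\widetilde O(d\sqrt T+d^2/\Delta^2)$ whatever the geometry. The next choice of budget does not use the gap.

**Corollary 5.4.** *On a fixed set, Algorithm 1 with $N=\max\{N_0,d\sqrt T\}$ satisfies, with probability at least $1-\delta$,*

$$R_T=\widetilde O\Big(d\sqrt T+\min\Big\{\frac{d^2}{\Delta^2},(dT)^{2/3}\Big\}+\frac{d^2h}{\Delta^4}\Big).$$

*For star-shaped sets and $\Delta>0$, $h$ may be replaced by $h\wedge\Delta$. For convex sets the last term is absent, also when $\Delta=0$.*

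*Proof.* We may assume $T\ge d^2$, since otherwise $R_T\le2T\le2d\sqrt T$. Both $A$ and $N_0$ are $\widetilde O(d^2)$. In (3), take $s=\Delta$ or $s=(A/T)^{1/3}$.

The last sum is nonzero only if $\Delta<\bar\epsilon$. Since $T\bar\epsilon^4\le A^2/d^2$, we then have $T\le A^2/(d^2\Delta^4)$ and $T\bar\epsilon\le A^2/(d^2\Delta^3)$. ∎

On changing sets, the gaps need not be bounded away from zero. For example, suppose the sets are star-shaped and $J(s)=O(Ts)$. The same budget, with $s=(A/T)^{1/4}$ in (3), gives $\widetilde O(d\sqrt T)$.

Varying the budget traces out the full Pareto frontier.

**Corollary 5.5.** *Let $F$ be any guarantee as in Theorem 4.1 for $\mathcal D^{\rm gen}$. For some budget, Algorithm 1 with $\lambda=1$ guarantees $O(\log(T/\delta))\,F$ on all instances satisfying Assumptions 3.1–3.3 with $h_t\le h$ and*

$$R=\|B\|=1,\quad S=\tfrac12,\quad L=2,\quad c=\tfrac14,\quad\lambda_-=\tfrac1{25d}.$$

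*The same holds for $\mathcal D^{\rm star}$ and star-shaped instances. Each of these classes contains the corresponding instances of Theorem 4.1.*

*Proof.* Let $N=F(1/10)$, so that $N\ge c_0d\sqrt T\ge c_0d^2$. Use the budget $\max\{N_0,AN/(c_0d)^2\}$, which gives $\bar\epsilon\le c_0d/\sqrt N$.

Here $A,N_0=O(d^2\log(T/\delta))$ and $\beta\sqrt{T\Gamma}=O(d\sqrt T\log(T/\delta))$. Also $J\le J_\gamma$ when $\Delta_t\ge\gamma_t$ for all $t$. Each term of (3) is therefore at most $O(\log(T/\delta))$ times a term of (1). For the last claim, take $\rho_t$ uniform on the sphere of radius $1/5$. ∎

## 6 Proof Sketch of Theorem 4.1

The hard set is a convex body with finitely many points raised a height $h$ above its flat top. One of them, the *anchor*, has large slack. The others, the *spikes*, earn slightly more and lie close to the safety boundary.

A block $\varepsilon z$ of the parameter decides between two possibilities. Either all spikes are unsafe, so the anchor is optimal and the gap is large, or some spike has slack of order $\varepsilon$. Information about $z$ comes only from actions that lose reward.

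A two-point test would cost only $\varepsilon^{-2}$ in regret. The following lemma raises this to order $d^2/\varepsilon^2$, even though the learner knows the spikes and needs just one bit.

**Lemma 6.1.** *There is a universal $\kappa\in(0,1/700]$ such that, for every $m\ge1$, there are a finite nonempty set $\mathcal V\subset\mathbb R^m$ of unit vectors and distributions $\mu_0,\mu_1$ on $\frac54\mathbb B$ with these properties.*

1. *Almost surely, $\max_{v\in\mathcal V}z^\top v\le1/4$ under $\mu_0$, and $\max_{v\in\mathcal V}z^\top v\ge3/4$ under $\mu_1$.*
2. *Let a randomized procedure adaptively choose $\xi_1,\dots,\xi_T\in\mathbb R^m$ and observe $z^\top\xi_t+\eta_t$, with independent standard Gaussian noise. Let $P_i$ be the law of its transcript when $z\sim\mu_i$. Then $|P_0(E)-P_1(E)|\le1/2$ for every event $E$ on which $\sum_t\|\xi_t\|^2\le\kappa m^2$.*

A policy with regret $N$ at large gaps thus cannot reliably detect a safe spike when $\varepsilon$ is a small multiple of $d/\sqrt N$. With constant probability it forgoes the spike's advantage in every round.

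That advantage can be of order $h$. On a star-shaped set it must also be $O(\varepsilon)$, since otherwise a shrunken spike would beat the anchor. This produces the two values of $w$. Giving the spikes a constant advantage instead, and using safety under $\mu_0$, produces the middle term of (1).

## 7 Discussion and Conclusion

The cost of an unknown safety gap is controlled by the distance of the decision sets from convexity. Up to $h\approx d/\sqrt T$, a gap-agnostic learner matches an informed one within logarithmic factors. Beyond that, it faces the trade-off (1), which Twin-SLUCB attains throughout.

Our optimality statements are worst-case over classes of sets, and a particular set may be easier. We have not optimized the dependence on $c$, $\|B\|$ or $\lambda_-$, and one logarithmic factor remains. As in [3, 13], the algorithm needs exact optimistic maximization, which is easy on small finite sets and can be hard in general. We report no simulations.

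## A Proof of Theorem 4.1

### A.1 Proof of Lemma 6.1

The transcript $H$ consists of the procedure's random seed and its observations. Modify the procedure so that it queries zero from the first round in which $\sum_t\|\xi_t\|^2$ would exceed $\kappa m^2$. This leaves the transcript densities on $E$ unchanged. It therefore suffices to prove the total variation bound $\mathrm{TV}(P_0,P_1)\le1/2$ for procedures that always respect the budget.

Let $m_0\ge1024$ be a universal constant, fixed below, and set $\kappa=m_0^{-2}$.

If $m<m_0$, take $\mathcal V=\{e_1\}$ and let $\mu_0,\mu_1$ be point masses at $0$ and $e_1$. The chain rule gives $\mathrm{KL}(P_0\|P_1)\le\kappa m^2/2\le1/2$, and Pinsker's inequality finishes this case. Assume from now on that $m\ge m_0$.

**Choice of $\mathcal V$.** Let $\mu=\mathcal N(0,I/m)$ and $\Lambda=e^{m/128}$. Let $\mathcal Q$ consist of the sets $\{z:p(z)>0\}$, where $p$ is a polynomial of degree at most two. These polynomials form a vector space of dimension at most $3m^2$, so $\mathcal Q$ has VC dimension at most $3m^2$.

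For a class of VC dimension $D$, the empirical measure of $k$ independent samples has expected uniform deviation $O(\sqrt{D/k})$ [15, Theorem 8.3.23]. Hence there are nonzero points $z_1,\dots,z_k$, with $k=O(m^2\Lambda^2)$, whose empirical measure $\nu$ satisfies

$$|\nu(Q)-\mu(Q)|\le\frac1{20\Lambda}\qquad\text{for all }Q\in\mathcal Q.\tag{4}$$

Set $\mathcal V=\{z_j/\|z_j\|:j\le k\}$ and

$$\mathcal A_0=\Big\{\|z\|\le\tfrac54,\ \max_{v\in\mathcal V}z^\top v\le\tfrac14\Big\},\qquad\mathcal A_1=\Big\{\tfrac34\le\|z\|\le\tfrac54\Big\}.$$

The law of large numbers gives $\mu(\mathcal A_1^c)\to0$ as $m\to\infty$. A Gaussian tail bound gives $\mu(\mathcal A_0^c)\le\mu(\mathcal A_1^c)+ke^{-m/32}\to0$. The set $\mathcal A_1^c$ is a union of two members of $\mathcal Q$, so (4) gives $\nu(\mathcal A_1^c)\to0$.

Choose $m_0$ so that $\mu(\mathcal A_0^c)$ and $\nu(\mathcal A_1^c)$ are at most $1/10$ for all $m\ge m_0$. Then $\mu_0=\mu(\cdot\mid\mathcal A_0)$ and $\mu_1=\nu(\cdot\mid\mathcal A_1)$ satisfy property 1. Write $P_\mu,P_\nu$ for the transcript laws under the priors $\mu,\nu$. By the triangle inequality, it remains to show $\mathrm{TV}(P_\mu,P_\nu)\le3/10$.

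**Comparing the mixtures.** Let $P^z$ be the transcript law given $z$, and let $f(z,H)=(dP^z/dP_\mu)(H)$. For each $H$ we have $\int f\,d\mu=1$, and $\log f$ is a polynomial of degree at most two in $z$. The superlevel sets of $f(\cdot,H)$ thus belong to $\mathcal Q$. By (4),

$$\frac{dP_\nu}{dP_\mu}(H)=\int f\,d\nu\ge\int_0^\Lambda\nu(f>s)\,ds\ge\int(f\wedge\Lambda)\,d\mu-\frac1{20}\ge\frac{19}{20}-\int f\,\mathbf 1\{f>\Lambda\}\,d\mu.$$

Let $\mathbb P$ be the joint law of $z\sim\mu$ and $H\sim P^z$. It has density $f$ with respect to $\mu\otimes P_\mu$. Therefore

$$\mathrm{TV}(P_\mu,P_\nu)=\mathbb E_{P_\mu}\Big(1-\frac{dP_\nu}{dP_\mu}\Big)_+\le\frac1{20}+\mathbb P(f>\Lambda).\tag{5}$$

**Bounding the information.** Under $\mathbb P$, the posterior of $z$ before round $t$ is Gaussian with covariance $\Sigma_t=(mI+\sum_{i<t}\xi_i\xi_i^\top)^{-1}\preceq I/m$. The chain rule for mutual information gives

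$$\mathbb E\log f=\sum_t\tfrac12\mathbb E\log(1+\xi_t^\top\Sigma_t\xi_t)\le\frac{\kappa m}2.$$

Since $x\log(1/x)\le1$ on $(0,1]$, the negative part of $\log f$ has expectation at most one. Markov's inequality, applied to the positive part, yields

$$\mathbb P(f>\Lambda)\le\frac{\kappa m/2+1}{m/128}=64\kappa+\frac{128}m\le\frac14.$$

Together with (5), this proves the lemma. ∎

### A.2 Instance construction

Let $m=\lfloor d/2\rfloor-1\ge d/5$, and write actions as $x=(a,b,u,v)\in\mathbb R\times\mathbb R\times\mathbb R^m\times\mathbb R^m$. If $d$ is odd, take the product of every set below with $[-1,1]$. Both $B$ and $\theta$ vanish on this extra coordinate, and we ignore it.

Take $\mathcal V$ from Lemma 6.1, and put $W=\operatorname{conv}(\mathcal V\cup\frac15\mathbb B)$. Define

$$Bx=(b,0,-v,0),$$

$$K_h=\{x:\ \|u\|\le1,\ |a|\le(1-h)(1-\|u\|),\ |b|\le1,\ v\in W\}.$$

The anchor is $(1,0,0,0)$, and the spikes are $(1,1,0,v)$ for $v\in\mathcal V$. The three decision sets are:

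- $\mathcal D^{\rm gen}$, the union of $K_h$ with the anchor and the spikes;
- $\mathcal D^{\rm star}$, the union of $K_h$ with the segments from the origin to these points;
- $\mathcal D^\circ=\{x\in K_0:|b|\le1/4\}$.

All three lie between $\frac15\mathbb B$ and $2\mathbb B$. The first two lie between $K_h$ and the convex set $K_0$. Replacing $a$ by $(1-h)a$ shows that $K_0\subseteq K_h+h\mathbb B$, so their nonconvexity is at most $h$.

### A.3 The bound on $N$

We use [12, Theorem 24.2]. For any bandit policy on the unit ball of $\mathbb R^m$ with standard Gaussian noise and $m\le2T$, some $\phi$ with $\|\phi\|^2=m^2/(48T)$ forces expected regret at least $m\sqrt T/(16\sqrt3)$.

Apply this to the $u$-components of our policy on the fixed set $\mathcal D$, with $\theta=(0,0,\phi,0)$. The projection of $\mathcal D$ onto $u$ is the unit ball, so the two regrets coincide. Every action has slack at least $1/4-\|\phi\|\ge1/10$. Moreover, $R_T\le2T\|\phi\|=m\sqrt T/(2\sqrt3)$ always. Hence $\mathbb ER_T\le N+\delta m\sqrt T/(2\sqrt3)$. Using $\delta\le1/16$ and $\sqrt T\ge2m$, we obtain

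$$N\ge\frac{m\sqrt T}{32\sqrt3}\ge\frac{m^2}{28}.\tag{6}$$

### A.4 The two remaining terms

Fix $\gamma$. For numbers $Y\ge N$ and $\sigma\in[0,1/4]$ to be chosen, set

$$\varepsilon=\frac m4\sqrt{\frac\kappa Y},\qquad\alpha=\frac14+\frac\varepsilon2,\qquad\theta_z=(\alpha,\sigma,\varepsilon z,0).$$

By (6) and $\kappa\le1/700$, we have $\varepsilon\le1/20$. Also $\varepsilon\ge c_1d/\sqrt Y$ with $c_1=\sqrt\kappa/20$. For $\|z\|\le5/4$ we have $\|\theta_z\|<1/2$ and

$$\theta_z^\top x=\alpha a+\sigma b+\varepsilon z^\top u,\qquad\theta_z^\top Bx=\alpha b-\varepsilon z^\top v.$$

Say that $z\in\frac54\mathbb B$ has *type 0* if $\max_{v\in\mathcal V}z^\top v\le1/4$, and *type 1* if this maximum is at least $3/4$. Let $\mathcal I=\{t:\gamma_t\le\varepsilon/4\}$. Present $\mathcal D$ in the rounds of $\mathcal I$, and $\mathcal D^\circ$ in the others.

Since $\alpha-5\varepsilon/4\ge1/5$, every $x\in K_0$ satisfies

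$$\theta_z^\top x\le\alpha+\sigma b-\|u\|/5.\tag{7}$$

We record three facts.

**(F1)** *For $t\notin\mathcal I$ and either type, $\Delta_t\ge1/10$ and the regret of $x$ is at least $\|u\|/5$.* On $\mathcal D^\circ$ the constraint value is at most $\alpha/4+5\varepsilon/4<3/20$. By (7), the optimal reward is $\alpha+\sigma/4$, attained at $(1,1/4,0,0)$.

**(F2)** *For $t\in\mathcal I$ and type 1, $V_t(0)=\alpha+\sigma$ and $\Delta_t\ge\varepsilon/4$. The regret of $x$ is at least $\sigma(1-b)+\|u\|/5$.* A spike with $z^\top v\ge3/4$ has slack at least $\varepsilon/4$. It attains the largest value allowed by (7).

**(F3)** *If $\sum_t\|u_t\|^2\le16Y$ on an event $E$, then $|P_0(E)-P_1(E)|\le1/2$,* where $P_i$ is the law of the interaction for $z\sim\mu_i$. Indeed, $y_t-\alpha a_t-\sigma b_t=z^\top\xi_t+\eta_t$ with $\xi_t=\varepsilon u_t$, and $16Y\varepsilon^2=\kappa m^2$. So Lemma 6.1 applies.

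By (F1) and (F2), the guarantee $F(\gamma)$ applies to every type 1 instance.

**The cost of certification.** Take $Y=F(\gamma)\ge N$ and $\sigma=1/4$. Suppose that $\varepsilon|\mathcal I|>8Y$, and consider

$$E=\Big\{\sum_t\|u_t\|^2\le16Y,\ \text{ and }b_t>1-\varepsilon/2\text{ for some }t\in\mathcal I\Big\}.$$

Under type 1, $R_T\le Y$ implies $E$. Indeed, (F1) and (F2) give $\sum_t\|u_t\|^2\le\sum_t\|u_t\|\le5Y$. They also show that $b_t\le1-\varepsilon/2$ throughout $\mathcal I$ would force $R_T\ge\varepsilon|\mathcal I|/8>Y$. Thus $P_1(E)\ge1-\delta$.

Under type 0 we have $z^\top v\le1/4$ on all of $W$. An action with $b>1-\varepsilon/2$ then has constraint value greater than $\alpha-\alpha\varepsilon/2-\varepsilon/4\ge1/4$, so it is unsafe. Thus $P_0(E)\le\delta$, which contradicts (F3).

It follows that $\varepsilon|\mathcal I|\le8Y$. At $s=\varepsilon/4$ we have $J_\gamma(s)\le|\mathcal I|$, and so

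$$\frac{d^2}{s^2}+sJ_\gamma(s)\le\Big(\frac{16}{c_1^2}+2\Big)F(\gamma).\tag{8}$$

**The price of adaptation.** Now take $Y=N$, with $\varepsilon$ and $\mathcal I$ redefined accordingly. Let $\sigma=h/4$ for $\mathcal D^{\rm gen}$ and $\sigma=(h\wedge\varepsilon)/4$ for $\mathcal D^{\rm star}$.

Call an action *bold* if it equals $r(1,1,0,v)$ with $v\in\mathcal V$ and $r>1/(1+\varepsilon)$. Under type 0 its constraint value is at least $r(1+\varepsilon)/4>1/4$, so it is unsafe.

Under either type, every action of $\mathcal D$ that is not bold satisfies

$$\theta_z^\top x\le\alpha-\|u\|/16.\tag{9}$$

There are three cases to check.

- On $K_h$, the reward is at most $\alpha-(\alpha h-\sigma)-\big(\alpha(1-h)-5\varepsilon/4\big)\|u\|$. Here $\sigma\le\alpha h$ and $\alpha(1-h)-5\varepsilon/4\ge1/8-1/16$.
- On the segment to the anchor, $u=0$ and the reward is at most $\alpha$.
- A shrunken spike outside $K_h$ occurs only in $\mathcal D^{\rm star}$. If it is not bold, it has $u=0$ and reward at most $(\alpha+\varepsilon/4)/(1+\varepsilon)\le\alpha$.

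Under type 0 the anchor is therefore an optimal safe action in $\mathcal D$, and its slack is $1/4$. All gaps are at least $1/10$, so the guarantee $N$ applies. By (9) and (F1), safety together with $R_T\le N$ implies

$$E'=\Big\{\sum_t\|u_t\|^2\le16N,\ \text{ and no bold action is played in }\mathcal I\Big\}.$$

Hence $P_0(E')\ge15/16$, and (F3) gives $P_1(E')\ge7/16$. Some type 1 instance thus gives $E'$ probability greater than $\delta$. On that event, (F1), (F2) and (9) give $R_T\ge\sigma|\mathcal I|$. Consequently

$$F(\gamma)\ge\sigma|\mathcal I|\ge\frac{c_1w}4\,J_\gamma\Big(\frac{c_1d}{4\sqrt N}\Big).\tag{10}$$

**Conclusion.** Averaging $F(\gamma)\ge N$ with (8) and (10) proves (1) for a small universal $c_0$. The bound on $N$ follows from (6).

If $\gamma$ is constant, then in each argument $\mathcal I$ is $[T]$ or empty. In the first case only $\mathcal D$ is presented. In the second, the required bound on $|\mathcal I|$ is trivial. This proves the last assertion of the theorem. ∎

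## B Proof of Theorem 5.3

### B.1 Proof of Lemma 5.1

We use the trace-exponential method of [2]. Let $X_t$ be the sum of $x_ix_i^\top/L^2$ over exploration rounds $i\le t$, and let $\Phi_t=\operatorname{tr}e^{-X_t}$. For $0\preceq Z\preceq I$ we have $e^{-Z}\preceq I-Z/2$. In an exploration round, the Golden–Thompson inequality and Assumption 3.3 therefore give

$$\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le\Big(1-\frac{\lambda_-}{2L^2}\Big)\Phi_{t-1}.$$

So $\Phi_t\exp(\lambda_-n_t/(2L^2))$ is a nonnegative supermartingale that starts at $d$. By Ville's inequality, it never exceeds $2d/\delta$ with probability at least $1-\delta/2$. On this event,

$$\lambda_{\min}(M_t)\ge L^2\lambda_{\min}(X_t)\ge\lambda_-n_t/2-L^2\log(2d/\delta).$$

For $n_t\ge t_\delta$, the right side is at least $\lambda_-n_t/4\ge L^2$. ∎

### B.2 Approximate concavity of the optimal reward

Put $\omega_t=w_t\mathbf 1\{\Delta_t<\bar\epsilon\}$, and recall that $\bar\epsilon\le c/2$.

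**Lemma B.1.** *For $0\le s\le\bar\epsilon$,*

$$V_t(0)-V_t(s)\le\frac sc\,\mathbf 1\{\Delta_t<s\}+\omega_t,\tag{11}$$

$$V_t(0)-V_t(s/2)\le V_t(s/2)-V_t(s)+2\omega_t.\tag{12}$$

*Proof.* Drop the index $t$. If $\Delta\ge s$, then $V$ is constant on $[0,s]$ and both claims hold. Assume $\Delta<s$, so that $\omega=w$.

Define $\bar V$ like $V$, with $\operatorname{conv}\mathcal D$ in place of $\mathcal D$. Then $\bar V$ is concave and $0\le V\le\bar V\le1$. We first show that

$$\bar V(r)\le V(r)+C_Bh\qquad(0\le r\le c/2).\tag{13}$$

Let $\zeta=S\|B\|h$, so that $C_Bh=Sh+2\zeta/c$. If $\zeta\ge c/2$, then $C_Bh\ge1$ and (13) is trivial. Otherwise let $y$ attain $\bar V(r)$, and set $y'=(1-2\zeta/c)y\in\operatorname{conv}\mathcal D$. Then

$$\theta^\top By'\le(1-2\zeta/c)(c-r)\le c-r-\zeta.$$

A point of $\mathcal D$ within distance $h$ of $y'$ has slack at least $r$ and reward at least $\bar V(r)-2\zeta/c-Sh$. This proves (13).

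Scaling a maximizer for $\bar V(0)$ by $1-s/c$ gives $\bar V(0)-\bar V(s)\le s/c$. With (13), this yields $V(0)-V(s)\le s/c+C_Bh$. Concavity and (13) also give

$$V(0)+V(s)\le\bar V(0)+\bar V(s)\le2\bar V(s/2)\le2V(s/2)+2C_Bh.$$

Both claims thus hold with $C_Bh$ in place of $\omega$.

If $\mathcal D$ is star-shaped, the scaling can be done inside $\mathcal D$. It gives $V(0)-V(s)\le s/c\le\bar\epsilon/c$. Since $V$ is nonincreasing, both claims then also hold with $\bar\epsilon/c$ in place of $\omega$. ∎

### B.3 Safety and regret

We work on the events of Lemmas 5.1 and 5.2, which hold together with probability at least $1-\delta$.

**Safety.** Exploration rounds are safe by Assumptions 3.2 and 3.3. Since $\mathcal X_t^{\rm in}\subseteq\mathcal X_t^{\rm out}$, every $g_t$ is nonnegative. An optimistic round therefore has $n\ge N\ge t_\delta$ and $\epsilon_t\le\bar\epsilon$.

Write $e=\epsilon_t/6$. For all $x\in\mathcal D_t$,

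$$|(\hat\theta_{t-1}-\theta)^\top Bx|\le\frac{\beta\|B\|L}{\sqrt{\lambda_-n/4}}=e.$$

Thus $\mathcal X_t^{\rm out}$ contains only safe actions, which proves the safety claim.

**One optimistic round.** By the same estimate, $\mathcal X_t^{\rm out}$ contains every action with slack at least $2e$. Likewise, $\mathcal X_t^{\rm in}$ contains every action with slack at least $6e$, and all its members have slack at least $4e$. Let $v^{\rm out}$ and $v^{\rm in}$ be the largest mean rewards in the two sets. Then

$$V_t(6e)\le v^{\rm in}\le V_t(4e)\le V_t(2e)\le v^{\rm out}\le V_t(0).\tag{14}$$

Let $q_t=2\beta\|x_t\|_{M_{t-1}^{-1}}$. The played action is the wider candidate, so for $j\in\{\mathrm{in},\mathrm{out}\}$,

$$v^j\le U_t(x_t^j)\le\theta^\top x_t^j+q_t\le v^j+q_t.$$

Put $D_t=v^{\rm out}-v^{\rm in}\in[0,1]$. It follows that $|g_t-D_t|\le q_t$ and $\theta^\top x_t\ge v^{\rm in}-q_t$.

By (14), and (12) at $s=4e$, we have $V_t(0)-v^{\rm out}\le D_t+2\omega_t$. Hence

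$$V_t(0)-\theta^\top x_t\le2D_t+2\omega_t+q_t\le2g_t+2\omega_t+3q_t.\tag{15}$$

By (14), and (11) at $s=\epsilon_t$,

$$g_t\le V_t(0)-V_t(\epsilon_t)+q_t\le\frac{\epsilon_t}c\,\mathbf 1\{\Delta_t<\epsilon_t\}+\omega_t+q_t.\tag{16}$$

**Summation.** Let $G_T$ and $Q_T$ be the sums of $g_t$ and $q_t$ over optimistic rounds, and let $W_T=\sum_{t\le T}\omega_t$. Lemma 5.1 gives $\|x_t\|_{M_{t-1}^{-1}}\le1$ in optimistic rounds. By Lemma 5.2 and the Cauchy–Schwarz inequality, $Q_T\le2\beta\sqrt{2T\Gamma}$.

The exploration rule ensures $n_T\le N+G_T+1$, and each exploration round costs at most two. With (15), this gives

$$R_T\le2N+2+4G_T+2W_T+3Q_T.\tag{17}$$

Fix $s>0$. Since $\epsilon_t$ is nonincreasing, the optimistic rounds with $\epsilon_t>s$ come first. Just before the last of them, if there is one, we have $G\le n<A/s^2$. These rounds thus contribute at most $A/s^2+1$ to $G_T$. Applying (16) to the remaining optimistic rounds, where $\epsilon_t\le s$, gives

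$$G_T\le\frac A{s^2}+1+\frac{sJ(s)}c+W_T+Q_T.$$

Substituting into (17),

$$R_T\le2N+6+4\Big(\frac A{s^2}+\frac{sJ(s)}c\Big)+6W_T+7Q_T.$$

This holds for all $s>0$ on the same event. Taking the infimum over $s$ and inserting the bound on $Q_T$ proves (3). ∎
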